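# A short proof of the sharp inequality between the $\ell_p$ quasi-norm and the $\ell_q$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<p\le1<q$, Zhang bounded the gap between the normalized $\ell_q$-norm and $\ell_p$ quasi-norm of a vector by a sharp multiple of the range of its absolute entries. We obtain this bound by subtracting two one-line estimates, which also give all cases of equality. No reduction to two-valued vectors is needed. As a by-product, for general $0<p<q$ the same bound holds in every dimension exactly when $p\le1$.

## 1. Introduction

In compressed sensing, a sparse signal $\boldsymbol x\in\mathbb R^n$ is to be found from a short vector of noisy measurements $\boldsymbol b\approx\Phi\boldsymbol x$. A common method is to choose $0<p\le1$ and solve

$$
\min_{\boldsymbol x}\|\boldsymbol x\|_p\quad\text{subject to}\quad\|\boldsymbol b-\Phi\boldsymbol x\|_2\le\varepsilon .
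$$

The objective and the constraint use different exponents, so the analysis of this method calls for inequalities of the form

$$
\|\boldsymbol x\|_q-n^{1/q-1/p}\|\boldsymbol x\|_p\le C\,n^{1/q}\Big(\max_i|x_i|-\min_i|x_i|\Big).\tag{1}
$$

Up to normalization, the left side is a difference of power means, a quantity studied by Shisha and Mond [1]. In 2010, Cai, Wang and Xu [2] proved (1) for $p=1$, $q=2$ with $C=1/4$. Lai and Wang [3] obtained $C=1$ for $p<1$, $q=2$. The sharp constant

$$
c_{p,q}=\Big(1-\frac pq\Big)\Big(\frac pq\Big)^{p/(q-p)}
$$

was found by Hsia and Sheu [4, Lemma 3] for $q=2$, and by Zhou, Kong, Luo and Xiu [5, Lemma II.2] for $q=1$. In 2023, Zhang [6] gave the result for all $0<p\le1<q$, with its equality conditions.

The proofs in [2, 4, 5, 6] all begin with an optimization in many variables, which reduces the problem to vectors with two distinct entries. In this letter, Zhang's theorem is proved without that step. We subtract the smallest entry and rescale to $[0,1]$, where $y^q\le y\le y^p$.

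## 2. Proof of the norm inequality

For $r>0$, write

$$
M_r(\boldsymbol x)=n^{-1/r}\|\boldsymbol x\|_r=\Big(\frac1n\sum_{i=1}^n|x_i|^r\Big)^{1/r},
$$

and let $a+\boldsymbol u$ denote the vector with entries $a+u_i$. The following lemma is Minkowski's inequality and its reverse form [7] when one summand is constant. Its standard proof is included for completeness.

**Lemma 1.** Let $0<p\le1<q$ and $a\ge0$, and let $\boldsymbol u$ be a nonconstant vector with nonnegative entries. Then

$$
M_q(a+\boldsymbol u)\le a+M_q(\boldsymbol u),\qquad M_p(a+\boldsymbol u)\ge a+M_p(\boldsymbol u).
$$

The first inequality is strict if $a>0$.

**[Proof]** Put $\mu=M_q(\boldsymbol u)>0$. By convexity of $s\mapsto s^q$,

$$
\Big(\frac{a+u_i}{a+\mu}\Big)^q\le\frac a{a+\mu}+\frac\mu{a+\mu}\Big(\frac{u_i}\mu\Big)^q .
$$

If $a>0$, this is strict whenever $u_i\ne\mu$. The right side has average $1$ over $i$, which proves the claims for $q$. With $p$ in place of $q$, the power is concave and the inequality is reversed. $\square$

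**Theorem 1** (Zhang [6]). Let $0<p\le1<q$. Every $\boldsymbol x\in\mathbb R^n$ satisfies

$$
0\le\|\boldsymbol x\|_q-n^{1/q-1/p}\|\boldsymbol x\|_p\le n^{1/q}c_{p,q}\Big(\max_i|x_i|-\min_i|x_i|\Big).\tag{2}
$$

The lower bound is attained exactly when all $|x_i|$ are equal. The upper bound is attained exactly when either all $|x_i|$ are equal, or $m=n(p/q)^{pq/(q-p)}$ is an integer and $\boldsymbol x$ has precisely $m$ nonzero entries, all of the same absolute value.

**[Proof]** Let $a=\min_i|x_i|$ and $d=\max_i|x_i|-a$. After division by $n^{1/q}$, (2) reads

$$
0\le M_q(\boldsymbol x)-M_p(\boldsymbol x)\le c_{p,q}\,d .
$$

All three terms vanish if $d=0$, so assume $d>0$.

*(1) The lower bound.* Since $s^p$ is concave and $s^q$ is strictly convex, Jensen's inequality gives $M_p(\boldsymbol x)\le M_1(\boldsymbol x)<M_q(\boldsymbol x)$.

*(2) The upper bound.* Write $|x_i|=a+dy_i$ with $y_i\in[0,1]$, and let $t$ be the average of the $y_i$. Lemma 1 and $y_i^q\le y_i\le y_i^p$ give

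$$
M_q(\boldsymbol x)\le a+dM_q(\boldsymbol y)\le a+d\,t^{1/q},\tag{3}
$$

$$
M_p(\boldsymbol x)\ge a+dM_p(\boldsymbol y)\ge a+d\,t^{1/p}.\tag{4}
$$

The function $t^{1/q}-t^{1/p}$ vanishes at $0$ and $1$ and is positive in between. Its only critical point in $(0,1)$ is $t_*=(p/q)^{pq/(q-p)}$, where it equals $t_*^{1/q}(1-p/q)=c_{p,q}$. Subtracting (4) from (3) therefore yields

$$
M_q(\boldsymbol x)-M_p(\boldsymbol x)\le d\,\big(t^{1/q}-t^{1/p}\big)\le c_{p,q}\,d .\tag{5}
$$

If the upper bound is attained, every step in (3) and (5) is an equality. The first step of (3) forces $a=0$, the second forces every $y_i\in\{0,1\}$, and the last step of (5) forces $t=t_*$. Thus $nt_*=m$ entries have absolute value $d$, and the others vanish. Conversely, such a vector has $M_q(\boldsymbol x)-M_p(\boldsymbol x)=d\,(t_*^{1/q}-t_*^{1/p})=c_{p,q}\,d$. $\square$

## 3. Discussions

The proof in [6] uses second partial derivatives to reach two-valued vectors. It then moves the smaller value to zero by a lemma that requires two further derivative computations.

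The shortest earlier argument we know is that of [4, 5], written for $q=2$ and $q=1$ but adaptable to other $q\ge1$. It uses the convexity of $M_q-M_p$ to pass to a two-valued maximizer, removes the smaller value by a chord estimate, and optimizes the multiplicity of the larger value. It does not determine the cases of equality.

Both that chord estimate and the lemma of [6] amount to the shift in Lemma 1, applied to $M_q-M_p$ for two-valued vectors. The final one-variable maximization also appears in [4–6]. The simplification here is to shift first, for an arbitrary vector. The familiar comparison $y^q\le y\le y^p$ then replaces the whole optimization in many variables. Since $\boldsymbol x$ is never exchanged for a maximizer, the equality cases can be read directly from the estimates.

Zhang [6] leaves general exponents $0<p<q$ for future work. The next two observations, which are not used in Section 2, determine when the upper bound in (2) remains true.

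*(1) It holds for $0<p<q\le1$.* Keep $a$ and $d>0$ as above, and put $\theta=p/q$ and $\kappa=1/q\ge1$. Write $|x_i|^q=\alpha+\delta y_i$, where $\alpha$ and $\alpha+\delta$ are the least and greatest of the $|x_i|^q$. Let $t\in(0,1)$ be the average of these $y_i$, and define

$$
H(s)=\frac{(\alpha+\delta s)^\kappa-\alpha^\kappa}{d}=\frac{\kappa\delta}{d}\int_0^1s\,(\alpha+\delta sw)^{\kappa-1}\,\mathrm dw .
$$

Then $M_q(\boldsymbol x)=a+dH(t)$. Applying (4) with exponent $\theta$ to the vector $(|x_i|^q)$ gives $M_p(\boldsymbol x)\ge a+dh$, where $h=H(t^{1/\theta})\in(0,1)$.

Log-convexity is preserved by products and nonnegative powers and, by Hölder's inequality, by sums and integrals. Hence $\tau\mapsto H(e^\tau)$ is log-convex. Since $H(1)=1$, this gives $H(t)\le h^\theta$. With $\sigma=h^p$, we conclude that

$$
M_q(\boldsymbol x)-M_p(\boldsymbol x)\le d\,(h^\theta-h)=d\,(\sigma^{1/q}-\sigma^{1/p})\le c_{p,q}\,d .
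$$

*(2) It fails in some dimension whenever $1<p<q$.* Let a proportion $t$ of the entries equal $1$, and let the rest equal $\eta\in(0,1)$. Then

$$
M_q(\boldsymbol x)-M_p(\boldsymbol x)=\big(t+(1-t)\eta^q\big)^{1/q}-\big(t+(1-t)\eta^p\big)^{1/p}.
$$

At $t=t_*$, the right side is $c_{p,q}+O(\eta^p)$ as $\eta\to0$. Because $p>1$, it exceeds $c_{p,q}(1-\eta)$ for small $\eta$. Fix such an $\eta$. By continuity, the strict inequality persists for a rational $t$ near $t_*$, which gives a counterexample.

## 4. Conclusion

For $0<p\le1<q$, the sharp upper bound and its equality cases follow from Minkowski's inequality with a constant summand, the comparison $y^q\le y\le y^p$, and one scalar maximization. The constant $c_{p,q}$ remains valid for all $q>p$ when $p\le1$. For $1<p<q$, a larger constant is needed, and we have not determined its best value.
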